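# A DIRECT PROOF OF THE YAKOVLEV–YANEV THEOREM ON RELATIVE FREQUENCIES IN MULTITYPE BRANCHING PROCESSES

Claude

*Autonomous unpublished manuscript*

Yakovlev and Yanev showed that the relative frequencies of finitely many types in a branching process are jointly asymptotically normal when time is fixed, the number of independent, identically evolving ancestors grows, and the type counts have finite positive variances. This paper proves their theorem by a single expansion of a characteristic function. The random denominator is removed before passing to the limit, so the proof does not invoke the central limit theorem, the law of large numbers, Slutsky's lemma or the delta method. It needs only a finite positive mean clone size and a finite second moment for the deviation of a clone from the mean proportions.

*AMS 2020 subject classifications.* Primary 60J80; secondary 60F05, 62P10.

*Key words and phrases.* Multitype branching processes, relative frequencies, asymptotic normality, characteristic functions.

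**1. Introduction.** This paper concerns the composition of a branching population that descends from many independent ancestors. Time may be discrete or continuous, and neither the Markov property nor irreducibility is assumed. In view of the biological applications, individuals are called cells, and the population generated by one ancestor is called a clone.

The long-time behavior of the proportions of types was studied by Jagers [8] and Mode [10]. Yakovlev and Yanev [12] instead fixed the time and let the number of ancestors grow. Their main result ([12], Theorem 1) states that the proportions are asymptotically multivariate normal if the type counts of a clone have finite positive variances. It also gives the limiting covariance matrix.

More precisely, let $Z_i(t;N)$, $i=1,\dots,d$, be the number of cells of type $T_i$ at time $t$ in a population started by $N$ cells of type $T_1$. Let $U(t;N)$ be the sum of these counts. The relative frequencies are $\Delta_i(t;N)=Z_i(t;N)/U(t;N)$. The existing arguments first obtain a normal limit for sums and then transfer it to these ratios. We dispense with the transfer. On the nonextinction set, the inequalities $\Delta_i(t;N)\le y_i$ are equivalent to the linear inequalities $Z_i(t;N)-y_iU(t;N)\le0$. The joint distribution function of the frequencies can therefore be read off from a sum of i.i.d. vectors. Clearing a denominator in this way is a classical device, whose sources are given in Section 6.

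Section 2 recalls the known proofs, and Section 3 fixes the notation. Section 4 proves the theorem of [12] in full, under a weaker moment condition. Two examples are given in Section 5, and Section 6 compares the proof with earlier work.

**2. Background and motivation.** In many experiments the composition of a cell population can be measured while its size cannot. A normal approximation for the frequencies then supplies an approximate likelihood. This was the purpose of [12]. Gunnarsson, Foo and Leder [6] have since used cell fractions to estimate rates of proliferation and phenotypic switching in cancer.

We know of three routes to the theorem.

(a) The proof in [12] applies the multivariate central limit theorem (CLT) to the standardized counts and maps the limit linearly. The denominator is handled by the law of large numbers (LLN) and Slutsky's lemma.

(b) One may apply the multivariate CLT to the counts and then the delta method ([11], Theorem 3.1) to the map $\mathbf z\mapsto\mathbf z/\sum_i z_i$.

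(c) One may apply the CLT to the residuals defined in (2) below, and finish with the LLN and Slutsky's lemma. This is the usual treatment of ratio estimators, for instance in regenerative simulation [5].

Routes (b) and (c) are the shortest. Each consists of the CLT followed by a further limit argument. The proof in Section 4 consists of an algebraic identity and the textbook computation behind the CLT, carried out with one additional term.

**3. Basic notions and preliminary results.** Fix $t>0$. From now on, $t$ is omitted from the notation for a single clone. Vectors are rows, inequalities between them are coordinatewise, and $\mathrm i=\sqrt{-1}$.

Let $\mathbf Z=(Z_1,\dots,Z_d)$ be the vector of type counts at time $t$ in the clone of one $T_1$ cell, and put $U=\sum_iZ_i$. The only property of the branching process that we use is

$$
\mathbf Z(t;N)=\sum_{k=1}^N\mathbf Z^{(k)},\qquad U(t;N)=\sum_{k=1}^NU^{(k)},\tag{1}
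$$

where the $(\mathbf Z^{(k)},U^{(k)})$ are independent copies of $(\mathbf Z,U)$.

Write $m_i=\mathbb E\{Z_i\}$ and $M=\mathbb E\{U\}$. When $0<M<\infty$, define the mean proportions and the residual of a clone by

$$
\mathbf p=(m_1,\dots,m_d)/M,\qquad \boldsymbol\xi=\mathbf Z-U\mathbf p.\tag{2}
$$

Then $\mathbb E\{\boldsymbol\xi\}=\mathbf 0$. Moreover, $q=\Pr\{U=0\}<1$, so (1) gives

$$
\Pr\{U(t;N)=0\}=q^N\to0.\tag{3}
$$

Our moment condition is

$$
0<M<\infty,\qquad \mathbb E\{\xi_i^2\}<\infty,\quad i=1,\dots,d.\tag{A}
$$

Under (A), let $\mathbf D=\|d_{ij}\|$, where $d_{ij}=\mathbb E\{\xi_i\xi_j\}$.

The condition imposed in [12] is

$$
0<\sigma_i^2=\operatorname{Var}\{Z_i\}<\infty,\qquad i=1,\dots,d.\tag{B}
$$

Under (B), put $C_{ij}=\operatorname{Cov}\{Z_i,Z_j\}$ and define $\mathbf R=\|r_{ij}\|$ and $\mathbf A=\|a_{ij}\|$ by

$$
r_{ij}=C_{ij}/(\sigma_i\sigma_j),\qquad a_{ij}=\sigma_i(\delta_{ij}-p_j),
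$$

where $\delta_{ij}$ is the Kronecker symbol. These matrices serve only to express the answer in the form used in [12].

PROPOSITION 1. *Condition* (B) *implies* (A)*, and under* (B) *one has* $\mathbf D=\mathbf A^T\mathbf R\mathbf A$.

PROOF. Under (B), the counts are nonnegative, square integrable and not a.s. zero, which gives (A). Since $\xi_j=\sum_i(\delta_{ij}-p_j)Z_i$ has mean zero, it equals $\sum_ia_{ij}(Z_i-m_i)/\sigma_i$. Taking covariances gives the formula. □

Recall that $\mathbf V_N\xrightarrow{d}\mathbf V$ means that $\Pr\{\mathbf V_N\le\mathbf x\}\to\Pr\{\mathbf V\le\mathbf x\}$ at every continuity point $\mathbf x$ of the distribution function of $\mathbf V$. Besides the dominated convergence theorem (DCT), we use only Lévy's continuity theorem ([1], Section 29): *if $\mathbb E\{e^{\mathrm i\boldsymbol\theta\cdot\mathbf V_N}\}\to\mathbb E\{e^{\mathrm i\boldsymbol\theta\cdot\mathbf V}\}$ for all $\boldsymbol\theta\in\mathbb R^d$, then $\mathbf V_N\xrightarrow{d}\mathbf V$.*

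**4. Asymptotic normality of the relative frequencies.** On $\{U(t;N)>0\}$ put

$$
W_i(t;N)=M\sqrt N\,[\Delta_i(t;N)-p_i],\qquad i=1,\dots,d.
$$

On the extinction set, give $\mathbf W(t;N)=(W_1(t;N),\dots,W_d(t;N))$ any value. By (3), changing this value or conditioning on nonextinction alters each probability by at most $q^N$. The theorem therefore holds under either convention.

THEOREM 1. *Let $t$ be fixed and assume* (1) *and* (A)*. Then*

$$
\mathbf W(t;N)\xrightarrow{d}\mathbf Y,\qquad N\to\infty,\tag{4}
$$

*where $\mathbf Y=(Y_1,\dots,Y_d)$ is normal with mean zero and covariance matrix $\mathbf D$ (degenerate normal laws are allowed). In particular, under* (B) *the following statements hold.*

(i) *For each $i$, $W_i(t;N)\xrightarrow{d}Y_i$, and $Y_i$ is centered normal with variance*

$$
S_i^2=\sum_{k,l=1}^dr_{kl}a_{ki}a_{li}.
$$

(ii) *For any distinct indices $\alpha_1,\dots,\alpha_k$, the vector $(W_{\alpha_1}(t;N),\dots,W_{\alpha_k}(t;N))$ converges in distribution to the normal vector $(Y_{\alpha_1},\dots,Y_{\alpha_k})$.*

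(iii) *The covariance matrix of this limit is $\mathbf A_\alpha^T\mathbf R\mathbf A_\alpha$, where $\mathbf A_\alpha$ is the $d\times k$ matrix formed by columns $\alpha_1,\dots,\alpha_k$ of $\mathbf A$.*

PROOF. Fix a continuity point $\mathbf x$ of the distribution function of $\mathbf Y$. With $\boldsymbol\xi^{(k)}=\mathbf Z^{(k)}-U^{(k)}\mathbf p$, consider the sum of i.i.d. vectors

$$
\mathbf H_N=\sum_{k=1}^N\left(\frac{\boldsymbol\xi^{(k)}}{\sqrt N}-\frac{U^{(k)}}{MN}\,\mathbf x\right).
$$

On $\{U(t;N)>0\}$, formula (1) gives $\mathbf H_N=\dfrac{U(t;N)}{MN}\,[\mathbf W(t;N)-\mathbf x]$. A positive factor does not change signs, so on this set

$$
\mathbf W(t;N)\le\mathbf x\quad\Longleftrightarrow\quad\mathbf H_N\le\mathbf 0.\tag{5}
$$

Given $\boldsymbol\theta\in\mathbb R^d$, put $u=\boldsymbol\theta\cdot\boldsymbol\xi$ and $v=(\boldsymbol\theta\cdot\mathbf x)U/M$. Then

$$
e^{\mathrm iu/\sqrt N-\mathrm iv/N}=1+\frac{\mathrm iu}{\sqrt N}+\frac{g_N}{N},
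$$

where

$$
g_N=N\left(e^{\mathrm iu/\sqrt N}-1-\frac{\mathrm iu}{\sqrt N}\right)+Ne^{\mathrm iu/\sqrt N}\left(e^{-\mathrm iv/N}-1\right).\tag{6}
$$

By Taylor's formula, the two terms in (6) tend to $-u^2/2$ and $-\mathrm iv$, and their moduli are at most $u^2/2$ and $|v|$. Both bounds are integrable by (A). Since $\mathbb E\{u\}=0$, $\mathbb E\{u^2\}=\boldsymbol\theta\mathbf D\boldsymbol\theta^T$ and $\mathbb E\{v\}=\boldsymbol\theta\cdot\mathbf x$, independence and the DCT yield

$$
\mathbb E\{e^{\mathrm i\boldsymbol\theta\cdot\mathbf H_N}\}
=\left(1+\frac{\mathbb E\{g_N\}}N\right)^N
\longrightarrow\exp\left(-\tfrac12\boldsymbol\theta\mathbf D\boldsymbol\theta^T-\mathrm i\boldsymbol\theta\cdot\mathbf x\right).\tag{7}
$$

The limit is the characteristic function of $\mathbf Y-\mathbf x$, whose distribution function is continuous at $\mathbf 0$. By (3), (5) and the continuity theorem,

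$$
\Pr\{\mathbf W(t;N)\le\mathbf x\}=\Pr\{\mathbf H_N\le\mathbf 0\}+O(q^N)\longrightarrow\Pr\{\mathbf Y\le\mathbf x\}.
$$

This proves (4). The same argument applies to any subset of the coordinates, and Proposition 1 gives the covariances in (i) and (iii). □

The explicit formulas (30) and (31) of [12] follow at once.

COROLLARY 1. *Under* (B)*, for all $i,j$,*

$$
d_{ij}=C_{ij}+p_ip_j\sum_{k,l}C_{kl}-p_i\sum_kC_{kj}-p_j\sum_lC_{il},
$$

*and*

$$
S_i^2=(1-p_i)^2\sigma_i^2+p_i^2\sum_{k,l\ne i}C_{kl}-2p_i(1-p_i)\sum_{k\ne i}C_{ik}.
$$

PROOF. For the first formula, expand $\operatorname{Cov}\{Z_i-p_iU,\,Z_j-p_jU\}$. For the second, take the variance of $\xi_i=(1-p_i)Z_i-p_i\sum_{k\ne i}Z_k$. □

**5. Applications in relation to cell proliferation.** By Theorem 1, the normal approximation to $\Delta_i(t;N)$ has mean $p_i$ and variance $\mathbb E\{\xi_i^2\}/(NM^2)$. This variance can often be found without computing the covariances of the counts.

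EXAMPLE 1. Let $L$ be a nonnegative integer random variable with finite mean and infinite variance. Let $B$ be an independent Bernoulli variable with parameter $1/2$. Suppose that the first generation of a two-type clone is $\mathbf Z=(L+B,\,L+1-B)$. Both counts have infinite variance, so (B) fails. However, $p_1=1/2$ and $\xi_1=-\xi_2=B-1/2$. Thus (A) holds, and $W_1(1;N)$ has a centered normal limit with variance $1/4$.

EXAMPLE 2. Consider the discrete-generation model of oligodendrocyte development from [12], Example 2. A progenitor (type $T_1$) divides in two with probability $\pi_1>0$, becomes one differentiated cell (type $T_2$) with probability $\pi_2>0$, and otherwise dies. Differentiated cells have no offspring. Put $\mu=2\pi_1+\pi_2$. In generation $t\ge1$,

$$
M=\mu(2\pi_1)^{t-1},\qquad p_1=2\pi_1/\mu,\qquad \xi_1=(\pi_2Z_1-2\pi_1Z_2)/\mu .
$$

Each progenitor of generation $t-1$ contributes to $\xi_1$ the amount $2\pi_2/\mu$ with probability $\pi_1$, the amount $-2\pi_1/\mu$ with probability $\pi_2$, and zero otherwise. Given that generation, these contributions are independent and centered, each with variance $4\pi_1\pi_2(\pi_1+\pi_2)/\mu^2$. Their expected number is $(2\pi_1)^{t-1}$. Hence

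$$
\frac{\mathbb E\{\xi_1^2\}}{NM^2}=\frac{4\pi_1\pi_2(\pi_1+\pi_2)}{N\mu^4(2\pi_1)^{t-1}}.\tag{8}
$$

Formula (8) should replace formula (40) in the arXiv version of [12]. The calculation there takes the variance of the $T_2$ count to be zero, whereas in the first generation it is $\pi_2(1-\pi_2)$. The main theorem of [12] is not affected.

**6. Discussion and concluding remarks.** The ideas used above are classical. Replacing an inequality for a ratio by a linear inequality goes back at least to Geary [4], and it underlies Fieller's confidence sets [3]. Broda and Kan [2] discuss the related inversion formulas for distributions of ratios. The closest argument known to us is Huber's proof of asymptotic normality for a monotone M-estimator of location [7]. It rewrites a scalar distribution function in terms of the sign of a sum and then applies a CLT for triangular arrays. Moment conditions of the form (A) are familiar for regenerative processes; see Glynn and Iglehart [5] and Janson [9]. Route (c) also works under (A), so no novelty is claimed for this weakening of (B).

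The contribution here is the way these ideas combine. Relation (5) removes the denominator from all coordinates at once, and the clone size remains only in the second term of (6). That term has the integrable bound $|v|$, so no theorem on triangular arrays is needed. If it is deleted, (6) and (7) become the usual proof of the CLT. Thus relation (5) and the inequality $|e^{\mathrm is}-1|\le|s|$ replace the whole second stage of the earlier proofs:

| Proof | First limit argument | Further limit arguments | Moment condition |
|---|---|---|---|
| (a) | CLT for standardized counts | continuous mapping, LLN, Slutsky's lemma | (B) |
| (b) | CLT for counts | delta method | finite variances |
| (c) | CLT for residuals | LLN, Slutsky's lemma | (A) |
| Section 4 | expansion (6)–(7) | none | (A) |

Routes (b) and (c) also take only a few lines when the theorems in the table are quoted without proof. The simplification lies in not needing those theorems.

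Some step as strong as a CLT cannot be avoided. If $U$ is a positive constant, then $\mathbf W(t;N)=[\mathbf Z(t;N)-N\mathbb E\{\mathbf Z\}]/\sqrt N$. Taking $\mathbf Z=(B,1-B)$ with $B$ a Bernoulli variable shows that the theorem of [12] contains the de Moivre–Laplace theorem. In Section 4 this step is proved in full. The continuity theorem, which is quoted, makes no reference to sums, independence, ratios or normality.

The present result is restricted to fixed $t$. If $t$ grows with $N$, the law of a clone changes with $N$, and the DCT step requires additional uniform estimates. For Markov branching processes, that regime is studied by Yakovlev and Yanev [13].
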